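# Bandit Learning to Rank with Equal Treatment: √(KT) User Labels Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In the position-based ranking model of Zhou et al. (2023), equal treatment means showing one common list to all user types. The policies proposed for it nevertheless record the type, or *label*, of every user. We determine how far this can be reduced for the utilitarian objective, with $N$ types, $K\ge N$ positions, $M$ arms and $T$ rounds. There are three results:

i) A policy using $B$ labels has regret $\tilde O(\sqrt{NMT}+\sqrt{NMK}\,T/B)$, once $B$ covers a short warm-up. Hence $\tilde O(\sqrt{KT})$ labels attain the minimax regret of the fully labeled problem.

ii) For $T\ge M^7$, every policy with $\sqrt{KT}/\tau$ labels has regret at least $\tau^{1/2-o(1)}\sqrt{NMT}$, for $1\le\tau\le\min\{N,K/N\}$. This holds even if the policy chooses whom to label after seeing the click.

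iii) Consequently, the label complexity is $\tilde\Theta(\sqrt{KT})$ whenever $N$ and $K/N$ are superpolylogarithmic. Up to logarithms, it depends on neither the number of types nor the number of arms.

## 1 Introduction

Online learning to rank (ONL2R) asks a recommender to improve a ranked list from clicks. Zhou et al. [1] formulated it as a multi-armed bandit (MAB) problem in which each user type has its own arm means and position preferences. Their *equal treatment* setting is motivated by sensitive attributes, such as gender, on which the displayed list may not depend. For this setting they state regret bounds $O(NMK\sqrt T\log T)$ and $O(N^2MK\sqrt{T\log T}/\Delta_\Gamma)$, where $\Delta_\Gamma$ is the optimality gap.

Both of their policies read the sensitive attribute of all $T$ users. A provider that may not act on an attribute will often be unable to collect it routinely. Moreover, the utilitarian objective is simply the overall click rate, which can be measured without labels. Do labels help at all, and if so, how many are needed?

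Two difficulties stand in the way of an answer. First, few labels give only rough estimates of the per-type parameters. Linearizing around these estimates yields a misspecified linear bandit, and misspecification can be amplified by the square root of the dimension [9]. Second, a lower bound must hide the best ranking from two sources of information at once. Labels expose arm and position parameters separately, while the far more numerous unlabeled clicks expose their products.

Our results are as follows.

- We give a policy, PilotRank, with regret $\tilde O(\sqrt{NMT})$ from $\tilde O(\sqrt{KT})$ labels (Theorem 1). It needs no gap, incoherence or conditioning assumption.
- We prove a lower bound for every label budget (Theorem 2). It shows that this regret is optimal even with all labels, and that fewer than $\sqrt{KT}$ labels cost a polynomial factor.
- Together, the bounds determine the number of labels needed for near-minimax regret, up to logarithms (Corollary 1).

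## 2 Related Work

Three lines of work are closest to ours.

**1) Position-Based ONL2R:** Homogeneous users were studied in [2, 3, 4], and the multi-type model is due to [1]. For logit choice, Chen et al. [5] obtain the rate $\sqrt{MT}$ with known multiplicative position effects and $\sqrt{KMT}$ with arbitrary ones. None of these works limits access to user types. Our proofs do not rely on the results of [1].

**2) Low-Rank Bandits:** Without labels, our problem is a matching bandit whose mean matrix has rank at most $N$, as in [6]. Estimating factors and then linearizing is an idea of Jun et al. [7]. Jedra et al. [8] combine it with a misspecified linear bandit, obtaining regret $\tilde O(d^{3/4}\sqrt T)$ for well-conditioned, incoherent $d\times d$ contextual problems of fixed rank. Our policy uses the same linearization. It avoids the amplification of [9] by debiasing with fresh labels, in the spirit of doubly robust estimation [10], and by certifying each estimate separately.

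**3) Limited Labels and Lower-Bound Tools:** Label-efficient prediction [11] rations the reward feedback, and survey bandits [12] ration features used to personalize. Here clicks are free, and a label never affects the list shown to its owner. Our construction uses Ruzsa–Szemerédi graphs [13] in the dense form of Alon, Moitra and Sudakov [14]. Such graphs are an established tool for streaming matching lower bounds [15]. We also use the second-moment method for testing mixtures [16] and the classical bandit argument of [17].

## 3 System model and problem formulation

**1) System Setup:** Let $2\le N\le K\le M$. Type $i\in[N]$ has arrival probability $\lambda_i$, a probability vector $(\rho_{ik})_{k\in[K]}$ of position preferences, and arm means $(\mu_{ij})_{j\in[M]}$. All are unknown. A *ranking* $\sigma$ is a set of $K$ arm–position pairs $(j,k)$, one per position, with distinct arms.

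The bounds of [1] depend on $1/\min\lambda_i$ and $1/\min\mu_{ij}$. We fix these scales and leave the position preferences arbitrary.

**Assumption 1.** Every $\mu_{ij}$ lies in $[1/4,1]$, and every $\lambda_i$ is zero or at least $1/(4N)$.

**2) Agent-User Interaction Protocol:** In each round the agent first chooses a ranking $\sigma_t$. A user of type $i\sim\lambda$ then examines one position $k\sim\rho_i$ and clicks the arm $j$ placed there with probability $\mu_{ij}$. The agent sees the clicked position, if there is one. It may then request the label $i$, at most $B$ times in total.

In [1], the type is announced at the start of the round. Our timing enforces equal treatment during learning as well.

**3) Regret Modeling:** The utilitarian collective utility is
$$\Gamma(\sigma)=\sum_{(j,k)\in\sigma}\Theta_{jk},\qquad \Theta_{jk}=\sum_i\lambda_i\rho_{ik}\mu_{ij}.$$
The regret is $T\max_\sigma\Gamma(\sigma)-\mathbb E\sum_t\Gamma(\sigma_t)$. Let $R^*(B)$ be its minimax value under Assumption 1, over policies that know $T$ and have budget $B$. The notation $\tilde O$ hides powers of $\log(MT)$.

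## 4 Policy design and analysis

Section 4.1 collects the tools, Section 4.2 gives the policy, and Section 4.3 states both regret bounds. Complete proofs are in the supplementary material.

### 4.1 Preliminaries

**1) Notation:** Let $D=N(M+K)$ and $L=\lceil C_0\log(MT)\rceil$, where $C_0$ is a large absolute constant. "With high probability" (w.h.p.) means with failure probability $M^{O(1)}e^{-\Omega(L)}$. Matrix norms and inner products are Frobenius. A *survey round* shows a uniformly random ranking and requests the label. In such a round, the position of a click by type $i$ has law $\rho_i$.

**2) Warm-Up:** Run $32NKL$ survey rounds and discard unseen types. Let $\tilde\lambda_i$ be twice the empirical frequency of type $i$. Let $\tilde\rho_{ik}$ be $1/K$ plus twice the frequency of position $k$ among the first $KL$ clicks of type $i$. By Chernoff's bound, w.h.p. every type with $\lambda_i>0$ supplies these clicks, and
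$$\lambda_i\le\tilde\lambda_i\le4\lambda_i,\qquad \rho_{ik}\le\tilde\rho_{ik}.$$
Lemmas 1 and 2 are conditional on such a warm-up. The weights $\omega_k=\sum_i\tilde\lambda_i\tilde\rho_{ik}$ then satisfy
$$\sum_k\omega_k=6,\qquad \Theta_{jk}\le\omega_k,\qquad \sum_i\tilde\rho_{ik}\le4N\omega_k.\tag{1}$$
Put $u_{ij}=\lambda_i\mu_{ij}$ and $v_{ik}=\rho_{ik}/\sqrt{\omega_k}$. We will estimate $A=\sum_iu_iv_i^\top$, whose entries are $\Theta_{jk}/\sqrt{\omega_k}$.

**3) Pilot Estimator:** Fix an integer $m\ge NL$. A *pilot* $(\hat u,\hat v)$ is drawn in two steps.

- Run $m$ survey rounds. Let $\hat u_{ij}$ be $M/m$ times the number of clicks by type $i$ on arm $j$.
- Continue until each type $i$ has made $\lceil m\tilde\lambda_i\rceil$ further clicks. Let $\hat v_{ik}$ be the frequency of position $k$ among exactly those clicks, divided by $\sqrt{\omega_k}$.

Write $\hat A=\sum_i\hat u_i\hat v_i^\top$ and
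$$p_i=\frac{M\tilde\lambda_i}{m},\qquad q_{ik}=\frac{\tilde\rho_{ik}}{m\tilde\lambda_i\omega_k},\qquad \zeta=\frac{2\sqrt{NM}}m.$$
For $g\in\mathbb R^{M\times K}$, define a seminorm of $(u,v)$ by
$$S(g;u,v)^2=\sum_{i,j}p_i\,(gv_i)_j^2+\sum_{i,k}q_{ik}\,(g^\top u_i)_k^2.$$

**Lemma 1.** *A pilot lasts at most $41m$ rounds w.h.p., and $\mathbb E\hat A=A$. For every fixed $g$,*
$$\mathbb E\,S(g;\hat u-u,\hat v-v)^2\le2\zeta^2\|g\|^2,\qquad \operatorname{Var}\langle g,\hat A\rangle\le S(g;u,v)^2+\zeta^2\|g\|^2.$$

**4) Certified Estimator:** A *$b$-bundle* is a set of $b$ pairs together with a ranking that contains them. Algorithm 1 takes disjoint $b$-bundles with union $F$, and a batch length $n$. Vectors in $\mathbb R^F$ are viewed as matrices that vanish outside $F$.

> **Algorithm 1: Certify.**
>
> 1. Draw a pilot $(u^0,v^0)$. Let $W\subseteq\mathbb R^F$ consist of the restrictions to $F$ of all matrices $\sum_i\big(u_i^0y_i^\top+x_i(v_i^0)^\top\big)$, with $x_i\in\mathbb R^M$ and $y_i\in\mathbb R^K$. Let $\Pi$ be the orthogonal projector onto $W$. For $e\in F$, put $h_e=\Pi\mathbf 1_e$ and $g_e=\mathbf 1_e-h_e$.
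> 2. Draw $L$ new pilots. *Accept* $e$ if the median of $S(g_e;\hat u,\hat v)$ is at most $7\zeta$ and $\|h_e\|^2\le4D/|F|$.
> 3. Repeat the following $L$ times. Draw a new pilot $\hat A$. For $n$ unlabeled rounds, show the ranking of an independent uniform bundle. For $e=(j,k)$, let $Y_e$ be $|F|/(bn\sqrt{\omega_k})$ times the number of rounds in which the bundle of $e$ was drawn and $e$ was clicked. Set $Z_e=\langle h_e,Y\rangle+\langle g_e,\hat A\rangle$.
> 4. For each accepted $e$, return the median $\tilde A_e$ of its $L$ values $Z_e$.

**Lemma 2.** *With probability at least $1/3$, Certify accepts at least half of $F$. W.h.p., every accepted pair satisfies*
$$(\tilde A_e-A_e)^2\le \frac{16D}{bn}+404\zeta^2.$$

**5) Induced Matchings:** The lower bound uses the following version of the construction in [14].

**Lemma 3.** *Let $q\ge2$ and $d\ge q^4$ be integers, and let $n=q^d$. There is a bipartite graph $H\subseteq[n]\times[n]$ with $|H|\ge n^2/2$ and an edge coloring with at most $24^dn$ colors that has the following property. If $(x,y)$ and $(x',y')$ are distinct edges of the same color, then $(x,y')\notin H$.*

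### 4.2 MAB policy design under a label budget

PilotRank eliminates rankings in phases. Pairs that can be displayed together are measured together, and the bundle size $b$ adapts to how many can be.

> **Algorithm 2: The PilotRank Policy.**
>
> Set $m=\lfloor\min\{B/(250L^4),\,L\sqrt{KT}\}\rfloor$. Run the warm-up, and let $\mathcal A$ be the set of all rankings. For phases $s=1,2,\dots$:
>
> 1. For each power of two $b\le K$, starting from $b=1$, let $U=\bigcup_{\sigma\in\mathcal A}\sigma$ and repeat the following $L$ times.
>    - Greedily extract disjoint $b$-bundles from $U$, using rankings in $\mathcal A$, until no further bundle exists. *Drop* the remaining pairs.
>    - If there are any bundles, run Certify on them with $n=2^s$.
>    - Replace $U$ by the set of bundled pairs that were not accepted.
> 2. For each pair, keep the estimate $\tilde A_e$ from the largest $b$ at which it was accepted. Put $\tilde\Gamma(\sigma)=\sum_{(j,k)\in\sigma}\sqrt{\omega_k}\,\tilde A_{jk}$.
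> 3. Retain the rankings within $2\epsilon_s$ of $\max_{\mathcal A}\tilde\Gamma$, where $\epsilon_s^2=6\,(32L^2D\,2^{-s}+404K\zeta^2)$.
>
> Stop at time $T$. If the budget runs out or a needed estimate is undefined, play arbitrarily without labels from then on.

### 4.3 Regret analysis

**Theorem 1 (Equal Treatment with PilotRank).** *For $T\ge NM$ and $B\ge250NKL^5$, PilotRank has regret*
$$\tilde O\Big(\sqrt{NMT}\,\Big(1+\frac{\sqrt{KT}}B\Big)\Big).$$

*Proof Sketch of Theorem 1.* The first-order errors of a pilot lie in a space of dimension at most $D$. Unlabeled clicks correct them at total cost $\tilde O(\sqrt{DT})$. What remains is a product of arm errors and position errors, summed over types. By Lemma 2, it contributes $\tilde O(\sqrt{NMK}/m)$ per round. ∎

**Theorem 2 (Lower Bound for Every Label Budget).** *For each $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, for all $T\ge M^7$ and $B\ge0$,*
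$$R^*(B)\ge c_\delta\,\tau^{1/2-\delta}\sqrt{NMT},\qquad \tau=\max\Big\{1,\ \min\Big\{\frac{\sqrt{KT}}B,\ N,\ \frac KN\Big\}\Big\}.$$

*Proof Sketch of Theorem 2.* We hide $\Theta(K)$ slightly better pairs. The arm and the position of each such pair share a random unit vector, whose coordinates perturb different user types. Induced matchings make these perturbations cancel on every other inexpensive pair. Unlabeled search must therefore inspect $\tau^{1-o(1)}NM$ candidates separately. Labels give noisy views of the vectors, but a second-moment calculation shows that $\sqrt{KT}/\tau$ of them do not locate a typical one. ∎

Taking $\delta=1/6$ gives the label complexity.

**Corollary 1.** *Let $T\ge M^7$. With all labels available, the minimax regret is $\tilde\Theta(\sqrt{NMT})$, and $\tilde O(\sqrt{KT})$ labels attain this rate. Conversely, there is an absolute constant $C$ such that, if $R^*(B)\le\Phi\sqrt{NMT}$ and $\min\{N,K/N\}>C\Phi^3$, then*
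$$B\ge\frac{\sqrt{KT}}{C\Phi^3}.$$

The cap $K/N$ in Theorem 2 cannot be removed. Run PilotRank with $W=\mathbb R^F$, $D=MK$ and $\zeta=0$, so that $g_e=0$ and no pilots are needed. Let $\omega_k$ be $1/K$ plus eight times the click rate at position $k$ in an unlabeled warm-up. The same proof then gives regret $\tilde O(\sqrt{KMT})$ with no labels.

## 5 Conclusion

For utilitarian equal treatment, the $T$ labels used in [1] can be reduced to $\tilde O(\sqrt{KT})$ while attaining near-minimax regret. In the range of Corollary 1, no further polynomial reduction is possible.

Below the threshold, our bounds place the exponent of $\sqrt{KT}/B$ between $1/2$ and $1$, and we have not determined it. Also open are a polynomial-time version of PilotRank, lower bounds for horizons below $M^7$, and the threshold when a label may be read before the ranking is chosen.

# Supplementary Material

## A Proof of Lemma 1

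We have $\lceil m\tilde\lambda_i\rceil\le5m\lambda_i$. In $40m$ survey rounds, type $i$ clicks at least $10m\lambda_i$ times in expectation. Since $m\lambda_i\ge L/4$, Chernoff's bound gives the claim on the duration.

The errors $\dot u=\hat u-u$ and $\dot v=\hat v-v$ are centered and independent. In a survey round, the events "type $i$ clicks arm $j$" are disjoint and have probabilities $u_{ij}/M$. The click positions used for $\hat v$ are independent draws from the laws $\rho_i$. Bounding each variance by a second moment, we get for fixed arrays $x,y$ that
$$\mathbb E\Big(\sum_{i,j}x_{ij}\dot u_{ij}\Big)^2\le\sum_{i,j}p_ix_{ij}^2,\qquad \mathbb E\Big(\sum_{i,k}y_{ik}\dot v_{ik}\Big)^2\le\sum_{i,k}q_{ik}y_{ik}^2.\tag{2}$$
By (1), $\sum_ip_iq_{ik}\le\zeta^2$. Each of the two sums in $S(g;\dot u,\dot v)^2$ therefore has expectation at most
$$\sum_{j,k}g_{jk}^2\sum_ip_iq_{ik}\le\zeta^2\|g\|^2.$$

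Finally,
$$\langle g,\hat A-A\rangle=\sum_i\dot u_i^\top gv_i+\sum_iu_i^\top g\dot v_i+\sum_i\dot u_i^\top g\dot v_i.$$
The three terms are centered and uncorrelated. By (2), the variances of the first two sum to at most $S(g;u,v)^2$. Conditioning on $\dot v$ and applying (2) twice bounds the variance of the third by $\zeta^2\|g\|^2$. ∎

## B Proof of Lemma 2

We use the following fact. If each of $L$ independent variables lies in a given interval with probability at least $3/4$, then their median lies outside it with probability at most $e^{-L/8}$.

Write $S_e=S(g_e;u,v)$ and condition on the first pilot. Since $\|g_e\|\le1$, the triangle inequality, Lemma 1 and Markov's inequality give
$$|S(g_e;\hat u,\hat v)-S_e|\le3\zeta$$
with probability at least $7/9$. So w.h.p. every median in step 2 is within $3\zeta$ of its $S_e$.

*Acceptance.* Since $g_e\perp W$, we have $g_ev_i^0=0$ and $g_e^\top u_i^0=0$ for all $i$. Hence $S_e=S(g_e;u-u^0,v-v^0)$. Let $\Sigma\succeq0$ be the matrix of the quadratic form $g\mapsto S(g;u-u^0,v-v^0)^2$ on $\mathbb R^F$. For every outcome of the first pilot,
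$$\sum_{e\in F}S_e^2=\operatorname{tr}\big((I-\Pi)\Sigma(I-\Pi)\big)\le\operatorname{tr}\Sigma.$$
Lemma 1, applied to the fixed matrices $\mathbf 1_e$, gives $\mathbb E\operatorname{tr}\Sigma\le2\zeta^2|F|$. With probability at least $1/2$, we thus have $\sum_eS_e^2\le4\zeta^2|F|$, and at most $|F|/4$ pairs have $S_e>4\zeta$.

Also, $\sum_e\|h_e\|^2=\dim W\le D$, so at most $|F|/4$ pairs fail the test on $h_e$. Together with the accuracy of the medians, this proves the first claim.

*Accuracy.* On the same high-probability event, every accepted pair has $S_e\le10\zeta$. Condition on steps 1 and 2. We have $\mathbb EY_e=A_e$. Each round has at most one click and $\Theta_{jk}\le\omega_k$, so
$$\operatorname{Var}\langle h_e,Y\rangle\le\frac{|F|}{bn}\|h_e\|^2\le\frac{4D}{bn}.$$
By Lemma 1, $Z_e$ has mean $\langle h_e+g_e,A\rangle=A_e$ and variance at most $4D/(bn)+101\zeta^2$. Chebyshev's inequality at two standard deviations and the median bound finish the proof. ∎

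## C Proof of Lemma 3

Identify both sides with $[q]^d$. For independent uniform $x,y$, let $\kappa=\mathbb E\|x-y\|^2$. The variance of $\|x-y\|^2$ is at most $dq^4/4\le d^2/4$. Join $x$ to $y$ when $\big|\|x-y\|^2-\kappa\big|\le d$. By Chebyshev's inequality, at least $3n^2/4$ pairs are joined.

An integer vector $w$ with $\|w\|^2\le2d$ has $\|w\|_1\le2d$. The number of such vectors is at most $\sum_{w\in\mathbb Z^d}2^{2d-\|w\|_1}=12^d$. Greedy coloring thus gives a map $c:[q]^d\to[12^d]$ under which distinct points of equal color have squared distance greater than $2d$.

Color the edge $(x,y)$ by $(x+y,c(x))$. This uses at most $(2q)^d12^d=24^dn$ colors. Distinct edges $(x,y),(x',y')$ of equal color have $x\ne x'$. The parallelogram law then gives
$$\|x-y'\|^2=\tfrac12\|x-y\|^2+\tfrac12\|x'-y'\|^2-\|x-x'\|^2<\kappa-d.$$
Hence $(x,y')\notin H$. ∎

## D Proof of Theorem 1

Consider the first $L$ phases of the policy run without a time or label limit. These cover the horizon, because phase $s$ lasts at least $2^s$ rounds. They contain at most $L^3$ calls of Certify and $3L^4$ pilots.

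By Lemma 2, each repetition in step 1 shrinks $|U|$ by a factor of at most $5/6$ in conditional expectation. So $U$ is empty after $L$ repetitions w.h.p. For large $C_0$, all the high-probability events hold simultaneously with probability at least $1-1/T$. Their failure adds at most $1$ to the regret, and we now assume that they hold.

*Labels.* The hypotheses give $m\ge NL$. The number of survey rounds is at most $32NKL+123L^4m\le B$, so the budget is respected. These rounds cost regret $\tilde O(NK+\sqrt{KT})=\tilde O(\sqrt{NMT})$.

*Estimation.* Fix a phase $s$ and a ranking $\sigma\in\mathcal A$. Nothing is dropped at $b=1$, so every pair of $\sigma$ has an estimate.

At most $2bL$ pairs of $\sigma$ take their estimate from size $b$. This is trivial if $2b>K$. Otherwise, these pairs were dropped at size $2b$, and each repetition there drops fewer than $2b$ pairs of $\sigma$, by maximality of the extraction. Lemma 2 now gives
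$$\sum_{e\in\sigma}(\tilde A_e-A_e)^2\le\sum_b2bL\,\frac{16D}{b2^s}+404K\zeta^2\le\frac{32L^2D}{2^s}+404K\zeta^2.$$
By Cauchy–Schwarz and (1), $|\tilde\Gamma(\sigma)-\Gamma(\sigma)|\le\epsilon_s$.

*Regret.* An optimal ranking is therefore never eliminated, and every ranking that survives phase $s$ has gap at most $4\epsilon_s$. Phase $s$ has at most $L^32^s$ unlabeled rounds, and it starts before time $T$ only if $2^s\le2T$. The unlabeled rounds cost at most
$$2L^3+\sum_{s\ge2:\ 2^s\le2T}4L^32^s\epsilon_{s-1}=\tilde O\big(\sqrt{DT}+T\sqrt K\,\zeta\big).$$
Substituting $D\le2NM$, $\zeta=2\sqrt{NM}/m$ and the value of $m$ proves the theorem. ∎

## E Proof of Theorem 2

Auxiliary notation in this section is independent of Sections A, B and D.

### Step 1: The bound $\Omega(\sqrt{NMT})$ for every budget

This step follows [17]. Use $N'=\lfloor N/2\rfloor$ equally likely types, where type $k$ examines only position $k$. Draw a uniform injection $\pi:[N']\to[M]$, and set $\mu_{kj}=\frac12+\epsilon_0\mathbf 1\{j=\pi(k)\}$. Here $M'=M-N'+1\ge\max\{2,M/2\}$ and $\epsilon_0^2=N'M'/(32T)$.

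Fix $k$ and the other values of $\pi$, so that $\pi(k)$ is uniform on $M'$ arms. Compare each choice with the instance in which type $k$ has no better arm. Even with all labels revealed, the relative entropies from that instance to the $M'$ alternatives sum to at most $4\epsilon_0^2T/N'$.

By the Pinsker and Jensen inequalities, the expected fraction of rounds that show $\pi(k)$ at position $k$ is at most
$$\frac1{M'}+\sqrt{\frac{2\epsilon_0^2T}{N'M'}}\le\frac34.$$
The regret is thus at least $\epsilon_0T/4=\Omega(\sqrt{NMT})$. We may henceforth assume that $\tau$ exceeds a large constant depending on $\delta$.

### Step 2: The hidden pairs

Set $\theta=10^5$, and fix an integer $q$ with $q^\delta\ge24$. Let $n=q^d$ be the largest power of $q$ with $n^{1+\delta}\le\tau/16$. As $\tau$ is large, $d\ge q^4$ and $n\ge8\theta$. Take $H$ from Lemma 3, with a palette of $\chi=24^dn\le n^{1+\delta}$ colors. Define
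$$\ell=\Big\lfloor\frac N{8\chi}\Big\rfloor,\qquad r=2\chi\ell,\qquad \nu=\Big\lfloor\frac K{4n^2\ell}\Big\rfloor,\qquad K'=2\nu n^2\ell.$$
Since $\tau\le N$, we have $\ell\ge N/(16\chi)\ge1$ and $r\le N/4$. Since $\tau\le K/N$, we have $n^2\ell\le nN/8\le K/128$. Hence $\nu\ge1$ and $K/4\le K'\le K/2$.

We use $\nu$ copies of $H$, indexed by the numbers $\xi\in\{\frac13+\frac{h}{3\nu}:h\in[\nu]\}$.

- Split $K'$ positions into *clusters* $(\xi,y)$, $y\in[n]$, each of size $2n\ell$. The other positions are never examined and are ignored below.
- Form disjoint arm *groups* $(\xi,x,l)$, $x\in[n]$, $l\in[\ell]$, each of size $\lfloor nM/K'\rfloor\ge2n$. They use at most $M/2$ arms. The other arms are *neutral*.

Call a pair $(j,k)$ *allowed* if $j$ is neutral, or if $j$ is in group $(\xi,x,l)$ and $k$ is in cluster $(\xi,y)$ with the same $\xi$ and $(x,y)\in H$.

There is one *needle* for each copy $\xi$, edge $(x,y)\in H$ and index $l\in[\ell]$. Their number is $Q\ge K'/4$. A needle occupies an arm of group $(\xi,x,l)$ and a position of cluster $(\xi,y)$. Choose these by independent uniform injections within each group and each cluster. A group hosts at most $n$ needles and a cluster at most $n\ell$, so each is at most half full. The needles form a matching.

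Split $\mathbb R^r$ into orthogonal subspaces of dimension $2\ell$, one per color. Independently for each copy and edge, give its $\ell$ needles a uniformly random orthonormal $\ell$-tuple in the subspace of the edge's color. Let $a_j$ and $b_k$ be the vectors of the needles occupying arm $j$ and position $k$, or zero if there is none. Then
$$\langle a_j,b_k\rangle=\mathbf 1\{(j,k)\text{ is a needle}\}\qquad\text{for allowed }(j,k).\tag{3}$$
To see this, suppose the needles at $j$ and $k$ belong to edges $(x,y')$ and $(x',y)$. A nonzero inner product forces equal colors. Since $(x,y)\in H$, Lemma 3 then forces equal edges, and orthonormality forces equal needles.

### Step 3: The user types

Let $\eta>0$ be a sufficiently small absolute constant, and put
$$\epsilon=\eta\sqrt{\frac{n^2\ell M}T},\qquad \alpha^2=4r\epsilon\sqrt{\frac MK},\qquad \beta^2=4r\epsilon\sqrt{\frac KM},\qquad \gamma=\frac1{144\nu^2}.$$
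From $T\ge M^7$ and $n^2\ell\le M/\nu$, we get $\epsilon\le\eta M^{-5/2}\nu^{-1/2}$ and $\alpha^2\le M\epsilon$. Consequently,
$$\beta\le\alpha\le\tfrac12,\qquad \beta^2\sqrt\ell\le1,\qquad \epsilon\le\gamma/2,\qquad \epsilon^3T\nu^2\le\eta^3.\tag{4}$$

We specify each type by its arm means and its masses $w_k=\lambda\rho_k$.

*Signal types.* For $i\in[r]$ and $s\in\{\pm1\}$, type $(i,s)$ has
$$w_k=\frac{1+s\beta b_{ki}}{4rK'},\qquad \mu_j=\frac{1+s\alpha a_{ji}}2.$$

*Penalty types.* There are $n+3$ of these, each with $w_k=\phi_k/(4K')$ and $\mu_j=\frac12-\psi_j/4$. Neutral arms have $\psi_j=0$. For $j$ in group $(\xi,x,l)$ and $k$ in cluster $(\xi',y)$, the values are as follows.

- For each $y_0\in[n]$, one type has $\phi_k=\mathbf 1\{y=y_0\}$ and $\psi_j=\mathbf 1\{(x,y_0)\notin H\}$.
- The other three have $(\phi_k,\psi_j)$ equal to $((1-\xi')^2,\ \xi^2)$, $(2\xi'(1-\xi'),\ \xi^2-\xi)$ and $(\xi'^2,\ (1-\xi)^2)$.

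At each position the masses sum to $1/K'$. There are $2r+n+3\le N$ types, each with arrival probability at least $\min\{\frac1{8r},\frac1{4n},\frac1{36}\}\ge\frac1{4N}$. All arm means lie in $[1/4,1]$, so Assumption 1 holds.

The examined position is uniform on the $K'$ positions, whatever the instance and the ranking. Given that pair $(j,k)$ is examined, the click probability is
$$K'\Theta_{jk}=\frac12-\frac{P_{jk}}{16}+\epsilon\langle a_j,b_k\rangle\in\Big[\frac14,\frac34\Big].\tag{5}$$
Here $P_{jk}=\mathbf 1\{(x,y)\notin H\}+(\xi-\xi')^2$, and $P_{jk}=0$ for neutral arms. Thus $P_{jk}/16$ vanishes on allowed pairs and is at least $\gamma$ on all others.

### Step 4: Reduction to finding a typical needle

Fix a policy, and reveal the examined position to it in every round. Let $R$ be its regret averaged over the random instance. Let $V$ count the rounds whose examined pair is not allowed. For a given needle, let $X$ count the rounds in which it is the examined pair.

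Compare with a ranking that shows all needles and fills the other examined positions with neutral arms. By (3)–(5),
$$R\ge\epsilon\sum_{\text{needles}}\Big(\frac T{K'}-\mathbb EX\Big)+\frac\gamma2\,\mathbb EV,\tag{6}$$
and every summand is nonnegative.

We will show that $R\ge\epsilon T/8$, so we may assume $R\le\epsilon T$. Then Markov's inequality and (4) give
$$\mathbb P(V>\eta/\epsilon^2)\le\frac{2\epsilon^3T}{\gamma\eta}\le288\eta^2.$$

For a needle with group $\mathsf G$ and cluster $\mathsf C$, define three *regional* counts. For each pair $(j,k)\in\mathsf G\times\mathsf C$, define three corresponding *local* counts.

| Regional count | Limit | Local count | Cap |
|---|---|---|---|
| rounds examining a pair in $\mathsf G\times\mathsf C$ | $\theta T/Q$ | rounds examining $(j,k)$ | $\kappa_1=16\theta^2T/(n^2\ell M)$ |
| labeled rounds examining an arm in $\mathsf G$ | $\theta nB/Q$ | labeled rounds examining arm $j$ | $\kappa_2=16\theta^2B/M$ |
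| labeled rounds examining a position in $\mathsf C$ | $\theta n\ell B/Q$ | labeled rounds examining position $k$ | $\kappa_3=16\theta^2B/K$ |

Examination counts, including $V$, are incremented before the click is revealed. Label counts are incremented at the request, before the label is revealed.

Call the needle *light* at a given moment if its regional counts are within their limits and $V\le\eta/\epsilon^2$. Summed over needles, the regional counts are at most $T$, $nB$ and $n\ell B$. On average over needles, the probability of not being light at time $T$ is therefore at most
$$3/\theta+288\eta^2.\tag{7}$$

Now fix one needle, and condition on the locations and vectors of all the others. Its location $(j,k)$ is uniform on a product of at least $nM/(4K')$ free arms and at least $n\ell$ free positions. Independently, its vector $z$ is uniform on the unit sphere of a fixed subspace of dimension $\ell+1$. Let $\mathbb P_0$ be the law of the interaction when this needle is deleted, that is, when $a_j=b_k=0$. This law does not depend on $(j,k,z)$.

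For a free pair $(j,k)$, let $\mathcal B_{jk}$ be the event that one of its local counts exceeds its cap while the needle is still light. At the last light moment, each local count has average at most $1/\theta$ times its cap over the free pairs, because $Q\ge K'/4\ge K/16$. So on every transcript, $\mathcal B_{jk}$ holds for at most a $3/\theta$ fraction of the free pairs. In particular,
$$\operatorname*{avg}_{(j,k)}\mathbb P_0(\mathcal B_{jk})\le3/\theta.\tag{8}$$

### Step 5: The second moment

Fix a free pair $(j,k)$. Stop the interaction as soon as one of its local counts exceeds its cap, or $V>\eta/\epsilon^2$, or the horizon is reached. The stopped transcript determines $\mathcal B_{jk}$. Let $\Lambda_z$ be its likelihood ratio against $\mathbb P_0$ when the needle is at $(j,k)$ with vector $z$.

Only click and label observations contribute to $\Lambda_z$. Fix two vectors $z,z'$. For one such observation, let $f_0,f_z,f_{z'}$ be its conditional laws, which have a common support. Define $\varkappa$ by $1+\varkappa=\sum f_zf_{z'}/f_0$.

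Under $\mathbb P_0$, the process $\Lambda_z\Lambda_{z'}/\prod(1+\varkappa)$ is a martingale with mean one. Hence any deterministic bound $\sum\varkappa\le\Xi$ implies $\mathbb E_0\Lambda_z\Lambda_{z'}\le e^{\Xi}$.

*Clicks.* Inserting the needle changes the click probability of the examined pair by some $\Delta_z$ with $|\Delta_z|\le\epsilon$. By (3), $\Delta_z=0$ unless that pair is $(j,k)$ or is not allowed. By (5), $\varkappa\le6|\Delta_z\Delta_{z'}|$.

*Labels.* Let $(j',k')$ be the examined pair. Write $o=1$ for a click and $o=-1$ otherwise. Given the pair, the joint probability of signal type $(i,s)$ and outcome $o$ is
$$\frac1{8r}(1+s\beta b_{k'i})(1+so\alpha a_{j'i}).\tag{9}$$
The corresponding probabilities for penalty types do not depend on the needle.

For the observed $o$, let $p$ be the vector of these joint probabilities under $\mathbb P_0$, and let $p+d_z$ be that vector with the needle present. Write bars for sums over types, so that $\bar d_z=o\Delta_z$. Put $J=\sum d_zd_{z'}/p$, summed over the support of $p$. Normalizing to conditional laws gives
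$$\varkappa=\frac{\bar pJ-\Delta_z\Delta_{z'}}{(\bar p+\bar d_z)(\bar p+\bar d_{z'})}\le16|J|+16|\Delta_z\Delta_{z'}|.$$
Using (9) and summing over $s=\pm1$, we find
$$4rJ=\begin{cases}
0,&j'\ne j,\ k'\ne k,\\
\alpha^2\langle z,z'\rangle,&j'=j,\ k'\ne k,\\
\beta^2\langle z,z'\rangle,&j'\ne j,\ k'=k,\\
(\beta+o\alpha)^2\langle z,z'\rangle+\alpha^2\beta^2\sum_iz_i^2z_i'^2,&j'=j,\ k'=k.
\end{cases}$$
In all four cases,
$$|J|\le\frac{\alpha^2\mathbf 1\{j'=j\}+\beta^2\mathbf 1\{k'=k\}}{2r}\,\big(|\langle z,z'\rangle|+\beta^2\big).$$

*Summation.* By the stopping rule,
$$\sum\varkappa\le22(\epsilon^2\kappa_1+\eta)+\frac8r(\alpha^2\kappa_2+\beta^2\kappa_3)\big(|\langle z,z'\rangle|+\beta^2\big).$$
Here $\epsilon^2\kappa_1=16\theta^2\eta^2$. The label budget enters through $n\le\tau\le\sqrt{KT}/B$, which gives
$$\frac{\alpha^2\kappa_2}r=\frac{\beta^2\kappa_3}r=64\theta^2\eta\sqrt\ell\cdot\frac{nB}{\sqrt{KT}}\le64\theta^2\eta\sqrt\ell.$$
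For small $\eta$, (4) now yields $\sum\varkappa\le1+\sqrt\ell\,|\langle z,z'\rangle|$.

Independent uniform unit vectors in dimension $\ell+1$ satisfy $\mathbb Ee^{x\langle z,z'\rangle}\le e^{x^2/(2\ell+2)}$ for all real $x$. Therefore
$$\mathbb E_0(\mathbb E_z\Lambda_z)^2=\mathbb E_{z,z'}\mathbb E_0\Lambda_z\Lambda_{z'}\le2e^{3/2}<9.$$
By Cauchy–Schwarz, the probability of $\mathcal B_{jk}$ when the needle is at $(j,k)$ is at most $3\sqrt{\mathbb P_0(\mathcal B_{jk})}$. By (8) and Jensen's inequality, its average over the location is at most $3\sqrt{3/\theta}$.

### Step 6: Conclusion

If a needle is light at time $T$ and $X>\kappa_1$, then $\mathcal B_{jk}$ occurs at its true location. Combining Step 5 with (7), we get for small $\eta$ that
$$\operatorname*{avg}_{\text{needles}}\mathbb P(X>\kappa_1)\le\frac3\theta+288\eta^2+3\sqrt{\frac3\theta}\le\frac1{32}.$$

The count $X$ is at most the number of examinations of the needle's position, which is binomial with parameters $T$ and $1/K'$. So $\mathbb EX^2\le2(T/K')^2$. Also $\kappa_1\le T/(4K')$, because $n\ge8\theta$. By Cauchy–Schwarz,
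$$\operatorname*{avg}_{\text{needles}}\mathbb EX\le\kappa_1+\frac T{4K'}\le\frac T{2K'}.$$
Substituting into (6), and using $Q\ge K'/4$ and $\ell\ge N/(16n^{1+\delta})$, we obtain
$$R\ge\frac{\epsilon T}8=\frac\eta8\sqrt{n^2\ell MT}\ge\frac\eta{32}\,n^{(1-\delta)/2}\sqrt{NMT}.$$
Finally, $n\ge(\tau/16)^{1/(1+\delta)}/q$ and $\frac{1-\delta}{2(1+\delta)}\ge\frac12-\delta$. Some instance has regret at least the average $R$, which proves the theorem. ∎
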